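# Cyclic and simultaneous feasibility updates: sharp convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a strongly convex function over the intersection of $m$ closed convex sets that satisfy the linear metric inequality with parameter $\kappa$, and we count passes through the sets. For the cyclic Haugazeau algorithm that stores the halfspaces of its last $s$ steps, the worst case error in the objective value after $k$ passes has exact order $(1+m/s)\kappa^2/k$, provided $m\ge9$, $\kappa\ge10$ and $k\ge m\kappa^2$. So the factor $m$ in Pang's bound is necessary, and storage removes this factor but nothing more. Even when all halfspaces are stored, three fixed sets in $\mathbb R^3$ force the rate $1/k$, and three fixed sets in $\mathbb R^4$ force the rate $1/\sqrt k$ for the iterates. If instead the violated constraints are collected during a pass and imposed exactly at its end, the error is $O(\kappa^2/k^3)$. Affine constraints in dimension $k+2$ attain this order. After normalizing the objective, the best constant is $\pi^2/8$ as $k$ and then $\kappa$ tend to infinity.

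## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be differentiable and strongly convex, and let $C_1,\dots,C_m\subset\mathbb R^n$ be closed convex sets with a common point. We consider

$$\min\ f(x)\quad\text{s.t.}\quad x\in C:=\bigcap_{j=1}^m C_j. \tag{1.1}$$

For large $m$, the natural unit of work is a *pass*, in which every set is examined once. We ask how much progress a pass guarantees for algorithms that approach $C$ from outside.

### 1.1. Haugazeau's algorithm and stored halfspaces

Each step of Haugazeau's algorithm [Hau68, BC11] minimizes over two halfspaces. One comes from projecting onto some $C_j$, and the other summarizes the earlier steps. Versions that store more halfspaces appear in [Com00, Pan15b]. For rates of other best approximation algorithms, see [WP23, BGBS26].

Pang [Pan15a, Theorem 4.8] proved rates under the linear metric inequality with parameter $\kappa$. If each pass only selects the farthest set, the error in the objective value after $k$ passes is $O(\kappa^2/k)$. If the iterate is updated after each set in cyclic order, his bound is $O(m\kappa^2/k)$. He expects the cyclic version to do better than this bound and better than the first version. He also remarks that storing more halfspaces would speed up convergence [Pan15a, Remark 4.3].

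The known lower bounds leave these expectations open. Those in [Pan15a, Section 6] and [ZSV10] allow storage, but their dimension grows with $k$. The planar example in [Pan15a, Section 7.1] is a zigzag like that of [CC68], and it is solved exactly once both of its halfspaces are stored.

### 1.2. Constraint generation

Another way to use a pass is to hold the iterate fixed, collect all violated constraints, and then solve the relaxed problem. For affine constraints, an argument of Clarkson [Cla95] shows that $n$ passes suffice. Classical rates for cutting plane methods, such as that of [Top70], use only one cut per round and are arithmetic.

Carmon, Jambulapati, Jin and Sidford [CJJS21] showed that minimizing the maximum of many Lipschitz convex functions in high dimension takes $\epsilon^{-2/3}$ passes, up to logarithms. Their algorithm is an accelerated ball oracle method, and their lower bound hides a chain of functions. The strongly convex analogue of $\epsilon^{-2/3}$ is $\epsilon^{-1/3}$, so the exponent 3 below has a precedent in their work.

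### 1.3. Contributions of this paper

In Section 3, we bound the error of the cyclic algorithm that stores its last $s$ steps by $O((1+m/s)\kappa^2/k)$. The proof extends Pang's argument, which is the case $s=1$.

In Section 4, we show that plain constraint generation, which we call the simultaneous algorithm, has error at most $(\pi^2/8+o(1))\kappa^2/k^3$ for a normalized objective. It needs no parameters, but its subproblems are solved exactly and may contain many constraints.

In Section 5, we prove our main result: the bound of Section 3 is sharp up to an absolute constant for every $s$, when $m\ge9$, $\kappa\ge10$ and $k\ge m\kappa^2$. The key example has three sets in $\mathbb R^3$ and gives the rate $1/k$ with unlimited storage. A variant with halfspaces in $\mathbb R^3$ keeps the cyclic error at order $\kappa^2/k$ after a prescribed number $k$ of passes, while the simultaneous algorithm finishes in three. So updating the iterate immediately can be much worse than waiting until the end of the pass.

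In Section 6, we show that the exponent 3 is sharp for each $\kappa\ge12$, and that the constant $\pi^2/8$ is sharp as $\kappa\to\infty$.

Our lower bounds concern these algorithms, not all algorithms with access to the sets. To our knowledge, the lower bounds and the constant $\pi^2/8$ are new.

## 2. Preliminaries

We assume throughout that $f$ has convexity parameter $\mu>0$, that is,

$$f(y)\ge f(x)+\langle f'(x),y-x\rangle+\tfrac\mu2\|y-x\|^2\quad\text{for all }x,y.$$

We also assume the following property.

**Definition 2.1.** (Linear metric inequality) The sets $C_j$ satisfy the *linear metric inequality with parameter* $\kappa\ge1$ if $d(x,C)\le\kappa\max_j d(x,C_j)$ for all $x\in\mathbb R^n$.

Let $x_0$ minimize $f$ on $\mathbb R^n$, and let $x^*$ solve (1.1). Put

$$G:=\|f'(x^*)\|,\qquad \delta(x):=f(x^*)-f(x),\qquad H^\circ(x):=\{y:\langle f'(x),y-x\rangle\ge0\}.$$

If $x$ minimizes $f$ on a convex set $K$, then $K\subset H^\circ(x)$.

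**Lemma 2.2.** (Basic estimates)

(a) If $y\in H^\circ(x)$, then $f(y)-f(x)\ge\frac\mu2\|y-x\|^2$.

(b) For all $x$, we have $\delta(x)\le\kappa G\max_j d(x,C_j)$.

(c) $\delta(x_0)\le G^2/(2\mu)$.

*Proof.* Parts (a) and (c) follow directly from strong convexity. For (b), since $P_C(x)\in H^\circ(x^*)$,

$$\delta(x)\le\langle f'(x^*),x^*-x\rangle\le\langle f'(x^*),P_C(x)-x\rangle\le G\,d(x,C).\qquad\square$$

All our examples are *normalized*: $f(x)=\frac12\|x-x_0\|^2$ with $x_0=(1,0,\dots,0)$, and $x^*=0$. Then $\mu=G=1$ and $\delta(x)=h-\frac12\|x\|^2$, where $h$ is the first coordinate of $x$.

## 3. Convergence rate of the cyclic algorithm

**Algorithm 3.1.** (Cyclic algorithm with stored halfspaces) Fix $s\in\{1,2,\dots,\infty\}$.

01 Let $z_0=x_0$.

02 For $t=1,2,\dots$

03 $\quad$ Take $j\in\{1,\dots,m\}$ with $j\equiv t \pmod m$, and let $q=P_{C_j}(z_{t-1})$.

04 $\quad$ Define the *cut* $H_t:=\{y:\langle z_{t-1}-q,y-q\rangle\le0\}$.

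05 $\quad$ Let $K_t$ be the intersection of $H_i\cap H^\circ(z_{i-1})$ over $\max\{1,t-s+1\}\le i\le t$.

06 $\quad$ Let $z_t$ minimize $f$ on $K_t$.

07 End for.

The iterate after $k$ passes is $x_k:=z_{km}$.

For $s=1$, this is [Pan15a, Algorithm 4.2] applied to the functions $d(\cdot,C_j)$. For $s=\infty$, the set $K_t$ is the intersection of all cuts found so far.

By induction, $C\subset K_t\subset H^\circ(z_t)$. Since $z_t\in H^\circ(z_{t-1})$, the values $f(z_t)$ are nondecreasing. Lemma 2.2(a) gives

$$\|z_t-x^*\|^2\le\tfrac2\mu\,\delta(z_t). \tag{3.1}$$

If $z_{t-1}\in C_j$, then $H_t=\mathbb R^n$ and $z_{t-1}\in K_t$, so $z_t=z_{t-1}$. We call such a step *idle*.

**Theorem 3.2.** (Convergence rate of Algorithm 3.1) Let $\nu:=1+\lceil(m-1)/\min\{s,m\}\rceil$, so that $\nu\le2+m/s$. For all $k\ge1$,

$$\delta(x_k)\le\frac{2\nu\kappa^2G^2}{\mu k}.$$

*Proof.* Write $\delta_k=\delta(x_k)$ and fix $j$. Join the time $km$ to the time $km+j-1$ by at most $\nu-1$ jumps of length at most $s$, and add the jump to $km+j$. The last jump moves the iterate by at least $d(z_{km+j-1},C_j)$. Hence the distances moved in all the jumps sum to at least $d(x_k,C_j)$.

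For a jump from $i$ to $t$ we have $z_t\in H^\circ(z_i)$. Lemma 2.2(a) and the Cauchy–Schwarz inequality give

$$d(x_k,C_j)^2\le\frac{2\nu}\mu(\delta_k-\delta_{k+1}).$$

By Lemma 2.2(b), $\delta_k-\delta_{k+1}\ge\mu\delta_k^2/(2\nu\kappa^2G^2)$. So $1/\delta_k$ increases by at least $\mu/(2\nu\kappa^2G^2)$ in each pass while $\delta_k$ remains positive. $\square$

## 4. Convergence rate of the simultaneous algorithm

**Algorithm 4.1.** (Simultaneous algorithm)

01 Let $S_0=\emptyset$.

02 For $k=0,1,\dots$

03 $\quad$ Let $x_k$ minimize $f$ on $\bigcap_{j\in S_k}C_j$.

04 $\quad$ Let $S_{k+1}=S_k\cup\{j:x_k\notin C_j\}$.

05 End for.

When the $C_j$ are halfspaces, this differs from Algorithm 3.1 with $s=\infty$ only in that the iterate is held fixed during a pass. The analysis rests on one observation:

$$\text{each }C_j\text{ contains all the iterates, with at most one exception.} \tag{4.1}$$

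Write $\delta_i=\delta(x_i)$ and $\rho_i=\max_j d(x_i,C_j)$. The feasible sets in line 03 are nested, so Lemma 2.2(a) gives

$$\rho_i^2\le\|x_{i+1}-x_i\|^2\le\tfrac2\mu(\delta_i-\delta_{i+1}). \tag{4.2}$$

Lemma 2.2(b) bounds each ratio $\delta_i/\rho_i$ by $\kappa G$. The next lemma gives the same bound for their sum.

**Lemma 4.2.** (Sum of ratios) If $\delta_k>0$, then $\sum_{i=0}^{k-1}\delta_i/\rho_i\le\kappa G$.

*Proof.* The $\rho_i$ are positive by Lemma 2.2(b). Let $Z=\sum_{i<k}1/\rho_i$ and $\bar x=Z^{-1}\sum_{i<k}x_i/\rho_i$. By (4.1) and the convexity of $d(\cdot,C_j)$, we have $d(\bar x,C_j)\le1/Z$ for every $j$. Since $\delta(\cdot)$ is concave,

$$Z^{-1}\sum_{i<k}\delta_i/\rho_i\le\delta(\bar x)\le\kappa G/Z.\qquad\square$$

To obtain the best constant, we sharpen (4.2) using the weights

$$\omega_r:=\frac1{4r^2-1}\quad(r\in\mathbb Z\setminus\{0\}).$$

They satisfy $\sum_{q\ge r}\omega_q=1/(4r-2)$ for $r\ge1$, and so they sum to 1. The identity at the end of the next proof is the classical isometry of the discrete Hilbert transform [Tit26].

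**Lemma 4.3.** (Sum of squared violations) For $0\le a<b$,

$$\sum_{a<i<b}\rho_i^2\le\frac{\pi^2}{8\mu}(\delta_a-\delta_b).$$

*Proof.* Let $\tilde x_l$ equal $x_a$ for $l<a$, $x_l$ for $a\le l\le b$, and $x_b$ for $l>b$. Put $\Delta_l=\tilde x_{l+1}-\tilde x_l$. Summation by parts gives

$$e_i:=\tilde x_i-\sum_{r\ne0}\omega_r\tilde x_{i+r}=\frac14\sum_l\frac{\Delta_l}{i-l-\frac12}.$$

Let $a<i<b$. The point $x_i-e_i$ is a convex combination of iterates with indices other than $i$. By (4.1), it lies in every $C_j$ that does not contain $x_i$. Hence $\rho_i\le\|e_i\|$.

The sum $\sum_{i\in\mathbb Z}[(i-l-\frac12)(i-l'-\frac12)]^{-1}$ equals $\pi^2$ if $l=l'$, and telescopes to zero otherwise. Therefore

$$\sum_{i\in\mathbb Z}\|e_i\|^2=\frac{\pi^2}{16}\sum_{l=a}^{b-1}\|\Delta_l\|^2,$$

and (4.2) finishes the proof. $\square$

**Theorem 4.4.** (Convergence rate of Algorithm 4.1)

(a) For $k\ge1$, we have $\delta(x_k)\le\dfrac{2\kappa^2G^2}{\mu k^3}$.

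(b) For $k\ge4$, we have $\delta(x_k)\le\dfrac{\pi^2}8\cdot\dfrac{\kappa^2G^2}{\mu(k-1-2\ln k)^3}$.

*Proof.* We may assume $\delta_k>0$. We use the inequality

$$\sum_{l<k}\frac{\delta_l-\delta_{l+1}}{\delta_l^2}\le\sum_{l<k}\Big(\frac1{\delta_{l+1}}-\frac1{\delta_l}\Big)\le\frac1{\delta_k}. \tag{4.3}$$

We first prove (a). By Hölder's inequality, Lemma 4.2, (4.2) and (4.3),

$$k\le\Big(\sum_{i<k}\frac{\delta_i}{\rho_i}\Big)^{2/3}\Big(\sum_{i<k}\frac{\rho_i^2}{\delta_i^2}\Big)^{1/3}\le(\kappa G)^{2/3}\Big(\frac2{\mu\delta_k}\Big)^{1/3}.$$

We now prove (b). Let $A=\pi^2/(8\mu)$, $g_0=0$, and $g_i=\delta_{i-1}^{-2}$ for $1\le i\le k$. The $g_i$ are nondecreasing. Apply Lemma 4.3 with $b=k$, multiply by $g_{a+1}-g_a$, and sum over $0\le a\le k-1$. With (4.3), this gives

$$\sum_{i=1}^{k-1}\frac{\rho_i^2}{\delta_{i-1}^2}\le A\sum_{l=0}^{k-1}g_{l+1}(\delta_l-\delta_{l+1})\le\frac A{\delta_k}.$$

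Hölder's inequality and Lemma 4.2 then give

$$\sum_{i=1}^{k-1}\Big(\frac{\delta_i}{\delta_{i-1}}\Big)^{2/3}\le(\kappa G)^{2/3}\Big(\frac A{\delta_k}\Big)^{1/3}. \tag{4.4}$$

If $\delta_k\le A\kappa^2G^2/k^3$, there is nothing to prove. Otherwise Lemma 2.2(c) shows that $\delta_0/\delta_{k-1}\le k^3$. Since $u^{2/3}\ge1+\frac23\ln u$ for $u>0$, the left side of (4.4) is at least $k-1-2\ln k$. $\square$

**Remark 4.5.** (Finite termination) We recall the argument of [Cla95]. If the $C_j$ are halfspaces in $\mathbb R^n$, then $x^*$ minimizes $f$ on the intersection of at most $n$ of them, by the optimality conditions and Carathéodory's theorem. Each iterate $x_i\ne x^*$ violates one of these, and no set is violated twice. So $x_n=x^*$.

## 5. Lower bounds on the rate of the cyclic algorithm

The linear metric inequality guarantees that some set is far from the current iterate. In both examples of this section, the iterate is moved close to that set before its turn comes.

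### 5.1. The case of short memory

We refine the zigzag of [Pan15a, Section 7.1] by cutting each crossing into many small steps.

**Proposition 5.1.** (The factor $m/s$) Let $m\ge4s+1$, $\kappa\ge2$ and $k\ge\kappa^2m/s$. There is a normalized problem with $m$ sets in $\mathbb R^2$ and parameter $\kappa$ for which Algorithm 3.1 has

$$\delta(x_k)\ge\frac{m\kappa^2}{3000\,sk}.$$

*Proof.* Use coordinates $(h,v)$, and set

$$\gamma=\sqrt{\kappa^2-1},\quad N=\Big\lfloor\frac{m-1}4\Big\rfloor,\quad \epsilon=\frac{\gamma^2N}{128sk},\quad \Delta=\frac{2\epsilon}{\gamma N},\quad \ell_\pm=\frac h\gamma\pm v.$$

Then $N\ge\max\{s,m/8\}$ and $\epsilon\le1/32$. Let $\bar z=\epsilon(1,1/\gamma)$. The sets, in order, are:

1. the halfplane $C_1=H^\circ(\bar z)$;
2. the family $\{\ell_+\le(2N-i)\Delta\}$, for $i=1,\dots,2N$;
3. the family $\{\ell_-\le(2N-i)\Delta\}$, for $i=1,\dots,2N$;
4. enough copies of $\mathbb R^2$ to make $m$ sets.

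The halfplane $C_1$ contains $0$ and has the recession directions $(-1,\pm1/\gamma)$. So $C=\{\ell_+\le0,\ \ell_-\le0\}$ and $x^*=0$. If $x$ is within $\rho$ of both halfplanes $\{\ell_\pm\le0\}$, then $x-(\kappa\rho,0)\in C$. This gives the linear metric inequality.

We have $z_1=\bar z$ and $\frac34\epsilon\le\delta(z_1)\le\epsilon$. By (3.1), $\|z_t\|\le\frac14$ for $t\ge1$.

We claim the following. Suppose the family $\ell=\ell_\pm$ is entered at a point $z_\tau$ with $\ell_\mp(z_\tau)=0$ and $0\le h\le\epsilon$. Then it is left at a point with $\ell=0$ and $0\le h\le\epsilon$, and meanwhile $f$ increases by at most $4sN\Delta^2$.

Since $0\le\ell(z_\tau)\le N\Delta$, the first $N$ steps of the family are idle. Consider a later step $t$ of the family that is not idle. As $N\ge s$, all stored cuts come from this family, and so they contain $H_t$. Hence

$$K_t=H_t\cap\bigcap_{i=t-s}^{t-1}H^\circ(z_i).$$

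The minimizer of $f$ on $\bigcap_iH^\circ(z_i)$ is $z_{t-1}\notin H_t$, so $z_t\in\partial H_t$. It follows that $\ell$ decreases by at most $\Delta$ in each step and ends at $0$.

Also $z_t\ne P_{H_t}(x_0)$, because $d(x_0,H_t)\le1/\kappa<\frac34\le\|x_0-z_t\|$. So $z_t\in\partial H^\circ(z_i)$ for some $t-s\le i<t$. Writing $z_i=(h_i,v_i)$, we have $z_t-z_i=\lambda(v_i,1-h_i)$ for some $\lambda$. Then

$$\|z_t-z_i\|\le|\lambda|\le2|\ell(z_t)-\ell(z_i)|\le2(t-i)\Delta,$$

where we used $\|x_0-z_i\|\le1$ and $1-h_i-|v_i|\ge\frac12$. Therefore

$$f(z_t)-f(z_i)=\tfrac12\|z_t-z_i\|^2\le2s\Delta^2(t-i).$$

Induction gives $f(z_t)\le f(z_\tau)+2s\Delta^2(t-\tau)$ throughout the family.

On the line $\ell=0$, we have $\delta=h-\frac12(1+\gamma^{-2})h^2$, which is increasing for $|h|\le\frac14$. Since $0\le\delta\le\delta(z_1)$, the family is left with $0\le h\le\epsilon$. This proves the claim.

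Each pass thus ends on the segment $[0,\bar z]\subset C_1$, so later visits to $C_1$ are idle and the claim applies repeatedly. We conclude that

$$\delta(x_k)\ge\tfrac34\epsilon-8ksN\Delta^2=\tfrac12\epsilon\ge\frac{m\kappa^2}{3000\,sk}.\qquad\square$$

### 5.2. The case of unlimited memory

When all cuts are stored, small steps no longer produce cheap motion. We use pairs of nearly opposite cuts instead. Each cut is barely violated, but together with its predecessor it sends the iterate to a prescribed point.

Fix $\kappa\ge10$ and let $\gamma=\kappa/10$. Put $h_1=1$ and

$$h_t=\frac{\gamma^2}{100(t+\gamma^2)}=\frac{\kappa^2}{10^4\,t+100\kappa^2}\quad(t\ge2).$$

We work in $\mathbb R^4$ with points $x=(y,u)$, where $y=(h,v,w)$. The example in $\mathbb R^3$ is obtained by deleting the coordinate $w$ and the inequalities that involve it. Every estimate below that does not concern $w$ remains valid there.

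The prescribed points are $y_1=e:=(1,0,0)$ and, for $t\ge2$,

$$y_t=(h_t,v_t,w_t),\qquad v_t=\begin{cases}4h_t/\gamma&t\text{ even},\\0&t\text{ odd},\end{cases}\qquad w_t=\tfrac12\sqrt{h_t}.$$

Define

$$D_2=\{h\ge0,\ -h\le w\le1,\ v+|u|\le h/\gamma\},\qquad D_3=\{3h/\gamma+|u|\le v\}.$$

Then $D_2\cap D_3=B\times\{0\}$, where $B=\{(0,0,w):0\le w\le1\}$.

**Lemma 5.2.** (Linear metric inequality for $D_2$ and $D_3$) If $x$ is within $\rho$ of each of the halfspaces defining $D_2$ and $D_3$, then $d(x,D_2\cap D_3)\le\kappa\rho$.

*Proof.* We have $-h\le\rho$, $-w-h\le2\rho$, $w-1\le\rho$, and

$$v+|u|-h/\gamma\le2\rho,\qquad 3h/\gamma+|u|-v\le4\rho.$$

Adding the last two inequalities gives $h/\gamma+|u|\le3\rho$. Hence $|h|\le3\gamma\rho$, $|u|\le4\rho$, $|v|\le7\rho$ and $d(w,[0,1])\le5\gamma\rho$. The squares of these bounds sum to at most $99\gamma^2\rho^2$. $\square$

Let $c_t=(h_t-h_{t+1})/(10\gamma)$. This sequence decreases, and $c_t\le h_t/(10\gamma)$. The inequalities defining $D_2$ (for odd $t$) and $D_3$ (for even $t$) hold at $(y_t,0)$ with slack at least $h_t/\gamma$. Their normals have length at most 4. So

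$$\text{the ball of radius }c_t\text{ about }(y_t,0)\text{ lies in }D_2\text{ for odd }t\text{, and in }D_3\text{ for even }t. \tag{5.1}$$

For $t\ge2$ we have $h_t\le\frac1{100}$ and $h_t-h_{t+1}\ge50h_t^2/\gamma^2$. Thus $v_t^2\le\frac13(h_t-h_{t+1})$ and $\|y_t\|^2\le0.6h_t$. In particular,

$$\delta(y_t,0)\ge0.7h_t\quad\text{and}\quad\|e-y_t\|\le1. \tag{5.2}$$

For $t\ge2$, define the 1-Lipschitz affine function $\phi_t(y)=\langle e-y_t,y-y_t\rangle$. For $l>t$,

$$\phi_t(y_l)=-(1-h_t)(h_t-h_l)+v_t(v_t-v_l)+w_t(w_t-w_l)\le-\tfrac13(h_t-h_l),$$

because the last two terms are at most $\frac13(h_t-h_l)$ and $\frac14(h_t-h_l)$. In the same way, $\phi_t\le-h_t/3$ on $B$.

For $l<t$, we have $\phi_t(y_l)\ge\frac13(h_l-h_t)$. When $l\ge2$, this follows from $\phi_t(y_l)+\phi_l(y_t)=\|y_t-y_l\|^2$. When $l=1$, it follows from $\phi_t(e)=\|e-y_t\|^2$.

Let $N_l$ be the ball of radius $c_l$ about $y_l$. Since $|h_t-h_l|\ge10\max\{c_t,c_l\}$ for $l\ne t$, we obtain

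$$\phi_t\ge c_t\text{ on }N_l\ \ (l<t),\qquad \phi_t\le-c_t\text{ on }B\text{ and on }N_l\ \ (l>t). \tag{5.3}$$

Also $|\phi_t|\le3$ on $B$ and on every $N_l$.

We now define the cuts. Let $\eta_1=1$ and $\eta_{t+1}=c_t\eta_t/20$. For $t\ge1$, set

$$\psi_t=\eta_{t+1}\phi_{t+1}-\eta_{t+2}\phi_{t+2}+\eta_{t+3}\phi_{t+3}-\cdots,\qquad L_t(y,u)=(-1)^tu+\psi_t(y).$$

These functions are affine, $\|\nabla\psi_t\|<1$, and

$$L_t+L_{t+1}=\eta_{t+1}\phi_{t+1}. \tag{5.4}$$

On $B$ and on every $N_l$, we have $|\psi_t|\le4\eta_{t+1}$. Since $\psi_t=\eta_{t+1}\phi_{t+1}-\psi_{t+1}$ and $c_{t+1}\eta_{t+1}=20\eta_{t+2}$, the inequalities (5.3) give

$$\psi_t\ge16\eta_{t+2}\text{ on }N_l\ \ (l\le t),\qquad \psi_t\le-16\eta_{t+2}\text{ on }B\text{ and on }N_l\ \ (l\ge t+2). \tag{5.5}$$

In particular,

$$\psi_t>\psi_r\ \text{ on }N_l\quad\text{whenever }l\le t<r. \tag{5.6}$$

Let $p_1$ minimize $f$ on $\{L_1\le0\}$. For $t\ge2$, let $p_t$ minimize $f$ on $\{L_{t-1}\le0,\ L_t\le0\}$.

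**Lemma 5.3.** (Tracing the prescribed points) For all $t\ge1$:

(a) $\|p_t-(y_t,0)\|\le4\eta_{t+1}\le c_t/5$.

(b) $L_r(p_t)\le0$ if $r\le t$, and also if $r\equiv t\pmod2$.

(c) $L_{t+1}(p_t)>0$. The projection $q_t$ of $p_t$ onto $\{L_{t+1}\le0\}$ is within $c_t$ of $(y_t,0)$, and $L_r(q_t)\le0$ for all $r\equiv t+1\pmod2$.

*Proof.* Write $p_t=(y',u')$.

(a) Let $\hat u=-(-1)^t\psi_t(y_t)$. By (5.4), the point $(y_t,\hat u)$ satisfies the constraints defining $p_t$. For $t\ge2$ these constraints imply $\phi_t(y')\le0$, so

$$\|y'-e\|^2\ge\|y_t-e\|^2+\|y'-y_t\|^2.$$

This also holds for $t=1$. Comparing $f(p_t)$ with $f(y_t,\hat u)$ gives $\|y'-y_t\|^2+u'^2\le\hat u^2\le(4\eta_{t+1})^2$. In particular, $y'\in N_t$.

(b) The cases $r=t-1$ and $r=t$ hold by definition. For $r\le t-2$, part (a) and (5.5) give $L_r(p_t)\le4\eta_{t+1}-16\eta_{r+2}<0$. For $r>t$ of the same parity as $t$, (5.6) gives

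$$L_r(p_t)=L_t(p_t)+\psi_r(y')-\psi_t(y')<0.$$

(c) By (5.3) and (5.4), $L_{t+1}(p_t)\ge\eta_{t+1}\phi_{t+1}(y')>0$. Also $L_{t+1}(p_t)\le5\eta_{t+1}$ and $\|\nabla L_{t+1}\|\ge1$. So $q_t$ is within $9\eta_{t+1}\le c_t$ of $(y_t,0)$.

Let $r\equiv t+1\pmod 2$. If $r>t+1$, then (5.6) gives $L_r(q_t)<L_{t+1}(q_t)=0$. If $r<t+1$, then

$$\langle\nabla L_r,\nabla L_{t+1}\rangle=1+\langle\nabla\psi_r,\nabla\psi_{t+1}\rangle>0,$$

so $L_r(q_t)\le L_r(p_t)\le0$ by (b). $\square$

**Theorem 5.4.** (Storage does not improve the exponent) Let $\kappa\ge10$.

(a) For $n=3$ and for $n=4$, there is a normalized problem with three sets in $\mathbb R^n$ and parameter $\kappa$ such that, for every $s\in\{3,4,\dots,\infty\}$ and every $k\ge1$, Algorithm 3.1 has

$$\delta(x_k)\ge\tfrac12h_{2k+1}.$$

For $n=4$, we also have $\|x_k-x^*\|\ge\frac13\sqrt{h_{2k+1}}$.

(b) For each $k\ge1$, there is a normalized problem with $2k+6$ halfspaces in $\mathbb R^3$ and parameter $\kappa$ on which Algorithm 3.1 with $s=\infty$ has $\delta(x_k)\ge\frac12h_{2k+1}$. Algorithm 4.1 solves this problem in three passes.

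*Proof.* We first prove (a). Take

$$C_1=\{L_1\le0\},\qquad C_2=D_2\cap\bigcap_{t\text{ even}}\{L_t\le0\},\qquad C_3=D_3\cap\bigcap_{t\ge3\text{ odd}}\{L_t\le0\}.$$

By (5.5), every $L_t$ is negative on $B\times\{0\}$. So $C=B\times\{0\}$ and $x^*=0$. Lemma 5.2 gives the linear metric inequality.

We show by induction that the $t$th step that is not idle produces the cut $\{L_t\le0\}$ and the iterate $p_t$. This holds for $t=1$, since $L_1(x_0)=\psi_1(e)>0$. Later visits to $C_1$ are idle by Lemma 5.3(b).

At $p_t$, the next of the sets $C_2,C_3$ to be visited is $C_2$ if $t$ is odd, and $C_3$ if $t$ is even. This set lies in $\{L_{t+1}\le0\}$, and it contains $q_t$ by (5.1) and Lemma 5.3(c). So $q_t$ is the projection of $p_t$ onto the set, and the new cut is $\{L_{t+1}\le0\}$.

Since $s\ge3$, the previous cut is still stored. The feasible set of the subproblem therefore lies in $\{L_t\le0,\ L_{t+1}\le0\}$. It contains $p_{t+1}$, because $p_{t+1}$ satisfies all cuts found so far by Lemma 5.3(b), and each halfspace $H^\circ(p_r)$ with $r\le t$ contains the intersection of these cuts. So the new iterate is $p_{t+1}$.

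Thus $x_k=p_{2k+1}$. For $t\ge2$, the point $p_t$ is within $h_t/50$ of $(y_t,0)$. By (5.2), $\delta(p_t)\ge h_t/2$. In $\mathbb R^4$, we also have $\|p_t\|\ge w_t-h_t/50\ge\frac13\sqrt{h_t}$.

We now prove (b). List the following halfspaces in order:

1. $\{L_1\le0\}$;
2. the three halfspaces defining $D_2$ in $\mathbb R^3$;
3. $\{L_t\le0\}$ for $t=2,4,\dots,2k$;
4. the two halfspaces defining $D_3$;
5. $\{L_t\le0\}$ for $t=3,5,\dots,2k+1$.

Lemma 5.2 again gives the linear metric inequality. By (5.1), Lemma 5.3 and the induction above, the only steps after the first that are not idle are those for $L_{2i}$ and $L_{2i+1}$ in pass $i$. So $x_k=p_{2k+1}$ as before. The last assertion is Remark 4.5. $\square$

**Remark 5.5.** (Other storage rules) The proof of (a) applies to any rule that stores the two latest proper cuts and otherwise stores only consequences of earlier cuts. The example has a feasible set with empty interior, and its cuts become shallow very quickly. We make no claim under a Slater condition.

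### 5.3. The worst case for every storage size

**Theorem 5.6.** (Exact order for Algorithm 3.1) Let $m\ge9$, $s\in\{1,2,\dots,\infty\}$, $\kappa\ge10$ and $k\ge m\kappa^2$. Let $E$ be the supremum of $\mu\delta(x_k)/G^2$ over all problems with $m$ sets, parameter $\kappa$ and $G>0$. Then

$$10^{-6}\Big(1+\frac ms\Big)\frac{\kappa^2}k\le E\le4\Big(1+\frac ms\Big)\frac{\kappa^2}k.$$

The lower bound holds already in dimension at most 3.

*Proof.* Theorem 3.2 gives the upper bound. If $m\ge4s+1$, Proposition 5.1 gives the lower bound.

Suppose $m\le4s$. Then $s\ge3$ and $m\le6(s-1)$. Use the sets of Theorem 5.4(a) in $\mathbb R^3$, with $C_1$ in position 1. Starting at position 2, place $C_2,C_3,C_2,C_3,C_2,C_3$ so that cyclically consecutive copies are at most $s-1$ positions apart. Fill the remaining positions with $\mathbb R^3$.

The previous proper cut is always stored when it is needed, so the same induction gives $x_k=p_{6k+1}$. Hence

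$$\delta(x_k)\ge\tfrac12h_{6k+1}\ge\frac{\kappa^2}{2\cdot10^5\,k}.$$

Since $1+m/s\le5$, the result follows. $\square$

## 6. Lower bound on the rate of the simultaneous algorithm

We build a chain of constraints in which each iterate reveals only the next link, as in [CJJS21]. To reach the constant $\pi^2/8$, we choose the angles in the chain so that Lemma 4.3 is nearly an equality.

Let $Q$ be the $k\times k$ matrix with $Q_{ii}=1$ and $Q_{il}=-\omega_{i-l}$ for $i\ne l$. It is strictly diagonally dominant, hence positive definite. Let $a_1,\dots,a_k$ be a basis of $\mathbb R^k$ with Gram matrix $Q$. Let $g_1,\dots,g_k$ be the dual basis, and put $g_0=0$. Since the off-diagonal entries of $Q$ are negative,

$$\Big\|\sum_i\lambda_ia_i\Big\|^2\le\sum_i\lambda_i^2\quad\text{whenever all }\lambda_i\ge0. \tag{6.1}$$

**Lemma 6.1.** (Distances in the dual basis) For $0\le i<l\le k$ and $r=l-i$,

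$$\|g_i-g_l\|^2\le\frac{16}{\pi^2}\sum_{j=1}^r\frac1{2j-1}.$$

*Proof.* We have $\|g_i-g_l\|=\max\{\xi_i-\xi_l:\xi^TQ\xi\le1\}$, where $\xi_0=0$. Let $\hat\xi$ be the Fourier transform of $\xi$ extended by zero. On $[0,2\pi]$ we have the expansion $\frac\pi2\sin\frac t2=1-2\sum_{j\ge1}\omega_j\cos jt$, and so

$$\xi^TQ\xi=\frac1{2\pi}\int_0^{2\pi}\frac\pi2\sin\frac t2\,|\hat\xi(t)|^2\,dt.$$

Fourier inversion and the Cauchy–Schwarz inequality give

$$(\xi_i-\xi_l)^2\le\xi^TQ\xi\cdot\frac4{\pi^2}\int_0^{2\pi}\frac{\sin^2(rt/2)}{\sin(t/2)}\,dt.$$

The integrand equals $\sum_{j=1}^r\sin((2j-1)t/2)$, and the $j$th term integrates to $4/(2j-1)$. $\square$

**Theorem 6.2.** (Sharpness of Theorem 4.4) Let $\kappa\ge12$, $\Lambda=(\sqrt{\kappa-8}-1)^2$ and $0<\eta<1$. For all sufficiently large $k$, there is a normalized problem with $2k+2$ halfspaces in $\mathbb R^{k+2}$ and parameter $\kappa$ on which Algorithm 4.1 has

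$$\delta(x_k)=(1-\eta)\frac{\pi^2}8\cdot\frac{\Lambda^2}{k^2(k+\sqrt k)}.$$

*Proof.* Write $x=(h,w,y)$ with $y\in\mathbb R^k$. All $o(1)$ terms refer to $k\to\infty$ and are uniform in the indices.

*Step 1: the iterates.* For $1\le i\le k$, define

$$c=\frac\Lambda k,\qquad \alpha=(1-\eta)\frac{\pi^2}8c^2,\qquad \delta_i=\frac\alpha{i+\sqrt k},\qquad \sigma_i=\frac{\delta_i}c,\qquad y_i=\sigma_ig_i.$$

Lemma 6.1 gives $\|g_i\|^2=O(\ln k)$, so $\|y_i\|^2=o(\delta_i)$. Let

$$h_i=1-\sqrt{1-2\delta_i-\|y_i\|^2},\qquad x_i=(h_i,0,y_i).$$

Then $f(x_i)=\frac12-\delta_i$, $h_i=(1+o(1))\delta_i$ and $\|x_i\|^2=o(\delta_i)$.

Let $1\le i<l\le k$, and put $I=i+\sqrt k$, $J=l+\sqrt k$ and $D=1/I-1/J=(l-i)/(IJ)$. Write $y_i-y_l=\sigma_l(g_i-g_l)+(\sigma_i-\sigma_l)g_i$. By Lemma 6.1,

$$\|y_i-y_l\|\le\frac\alpha c\Big(\frac4\pi\frac{\sqrt{l-i}}J+D\cdot O(\sqrt{\ln k})\Big)\le\frac{4\alpha}{\pi c}\sqrt D\,(1+o(1)),$$

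since $J\ge I$ and $D\le k^{-1/2}$. Therefore $\|y_i-y_l\|^2\le(2-2\eta+o(1))(\delta_i-\delta_l)$.

From $h_i=\delta_i+\frac12\|x_i\|^2$, we get $|h_i-h_l|\le\delta_i-\delta_l+o(1)\|x_i-x_l\|$. Hence, for large $k$,

$$\|x_i-x_l\|^2<2(\delta_i-\delta_l). \tag{6.2}$$

Let $\phi_i(x)=\langle x_0-x_i,x-x_i\rangle$, so that $x_i$ minimizes $f$ on $\{\phi_i\le0\}$. We have

$$\phi_i(x)=\tfrac12\|x-x_i\|^2+f(x_i)-f(x).$$

This identity and (6.2) give, for large $k$:

- $\phi_i(0)<0$, and $\phi_i(x_l)\le0$ for $l\ge i$;
- $0<\phi_i(x_l)\le(1+o(1))\delta_l$ for $1\le l<i$;
- $\phi_i(x_0)=1-o(1)$.

*Step 2: the constraints.* Define

$$b(x)=h-\sum_{l=1}^k\frac{h_l}{\sigma_l}\langle a_l,y\rangle,$$

$$\chi_i(x)=\phi_{i+1}(x)-\phi_{i+1}(x_0)\,b(x)-\sum_{l=1}^{i-1}\frac{\phi_{i+1}(x_l)}{\sigma_l}\langle a_l,y\rangle\quad(1\le i<k).$$

The function $b$ equals 1 at $x_0$ and vanishes at $0,x_1,\dots,x_k$. The function $\chi_i$ vanishes at $x_0,\dots,x_{i-1}$ and agrees with $\phi_{i+1}$ at $0,x_i,\dots,x_k$. The coefficients in both sums lie in $[0,(1+o(1))\Lambda/k]$. By (6.1),

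$$\nabla b=(1,0,0)+o(1),\qquad \nabla\chi_i=o(1). \tag{6.3}$$

Let $\theta=\Lambda^{-1/2}$ and $\beta=\theta(\Lambda+2)$. The constraints come in the groups

$$\begin{aligned}
V_0:&\quad b\le0,\qquad b+\beta w\le0,\qquad \phi_1\le0;\\
V_i:&\quad \langle a_i,y\rangle-\theta w\le0,\qquad \chi_i-\theta w\le0\qquad(1\le i<k);\\
V_k:&\quad \langle a_k,y\rangle-\theta w\le0.
\end{aligned}$$

Every constraint in $V_i$ is violated at $x_i$, and holds at $0$ and at each $x_l$ with $l\ne i$. The group $V_0$ implies $b+\tau w\le0$ for every $\tau\in[0,\beta]$.

*Step 3: the run of the algorithm.* For $1\le i<k$,

$$\phi_{i+1}=(\chi_i-\theta w)+\sum_{l=1}^{i-1}\frac{\phi_{i+1}(x_l)}{\sigma_l}\big(\langle a_l,y\rangle-\theta w\big)+\phi_{i+1}(x_0)\,(b+\tau w),$$

where $\tau$ is chosen to cancel the terms in $w$. We have $0\le\tau\le\theta(1+\Lambda+o(1))\le\beta$. So $V_0,\dots,V_i$ together imply $\phi_{i+1}\le0$, and this is also true for $i=0$.

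As $x_{i+1}$ satisfies these groups, it minimizes $f$ subject to them. By induction, Algorithm 4.1 generates $x_0,\dots,x_k$. Similarly,

$$h=(b+\tau w)+\sum_{l=1}^k\frac{h_l}{\sigma_l}\big(\langle a_l,y\rangle-\theta w\big)\quad\text{with }\tau=\theta(\Lambda+o(1))\in[0,\beta].$$

So $h\le0$ on $C$. Hence $x^*=0$, and $\delta(x_k)=\delta_k$ has the stated value.

*Step 4: the linear metric inequality.* Let $W=\sqrt{\Lambda+1}$, $H=\beta W+\beta+2$ and $\zeta=(-H,W,0)$. Note that $\theta W=\sqrt{1+\theta^2}$. For large $k$, the normal $\nu$ of every constraint satisfies $\langle\nu,\zeta\rangle\le-\|\nu\|$, by (6.3) and the following table.

| Constraint | $\langle\nu,\zeta\rangle$ | $\lVert\nu\rVert$ |
|---|---|---|
| $b\le0$ or $\phi_1\le0$ | $-H+o(1)$ | $1+o(1)$ |
| $b+\beta w\le0$ | $-(\beta+2)$ | at most $\beta+1+o(1)$ |
| $\langle a_i,y\rangle-\theta w\le0$ | $-\sqrt{1+\theta^2}$ | $\sqrt{1+\theta^2}$ |
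| $\chi_i-\theta w\le0$ | $-\sqrt{1+\theta^2}+o(1)$ | $\theta+o(1)$ |

So if $x$ is within $\rho$ of every halfspace, then $x+\rho\zeta\in C$. Since $\Lambda\ge1$, we have $\beta\le\sqrt\Lambda+2$, $W\le\sqrt\Lambda+1$ and $\beta W\le\Lambda+4$. Therefore

$$\|\zeta\|\le H+W\le\Lambda+2\sqrt\Lambda+9=\kappa.\qquad\square$$

Theorems 4.4(b) and 6.2 together give the following.

**Corollary 6.3.** (Best constant for Algorithm 4.1) Let $E_k(\kappa)$ be the supremum of $\mu\delta(x_k)/G^2$ for Algorithm 4.1 over all problems with parameter $\kappa$ and $G>0$, in any dimension and with any number of sets. For $\kappa\ge12$,

$$\frac{\pi^2}8\big(\sqrt{\kappa-8}-1\big)^4\le\liminf_{k\to\infty}k^3E_k(\kappa)\le\limsup_{k\to\infty}k^3E_k(\kappa)\le\frac{\pi^2}8\kappa^2.$$

The same bounds hold if the sets are required to be halfspaces. The ratio of the two outer quantities tends to 1 as $\kappa\to\infty$.
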